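\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{One-Pass Dimensionality Reduction for Robust Federated Learning:\\
Dimension-Free Aggregation in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Federated Learning (FL) server can average $M$ gradients of dimension $p$ as they arrive, keeping a single vector. Byzantine-robust rules with dimension-free error give this up: they store all the gradients or read them repeatedly. We show that one reading is enough. Our aggregator, Streaming Dimensionality Reduction (SDR), sees each gradient once, in an order chosen by the adversary, and uses $\mathcal{O}(p\log^4M)$ memory and $\mathcal{O}(Mp\log^4M)$ time. For any Byzantine fraction $b$ bounded away from $1/2$, its squared error is $\mathcal{O}(b\sigma^2\log^6M)$, where $\sigma^2$ bounds the \emph{largest eigenvalue} of the covariance of the honest gradients. No distributional assumption is made. We also determine the number of passes needed for the optimal error $\mathcal{O}(b\sigma^2)$. With nearly linear memory, $\mathcal{O}(\log M)$ passes suffice. Conversely, when $M=p$ and $b$ is constant, every algorithm with $p^{2-\gamma}$ bits of memory needs $\Omega(\gamma\log M)$ passes, and in one pass it must lose a factor $\Omega(\gamma\log M/\log\log M)$. Convergence guarantees for non-convex and strongly convex losses follow.
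\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning (FL), $M$ clients train a model with $p$ parameters by sending gradients to a server, round after round \cite{mcmahan}. The default way to combine them is averaging, which is as cheap as a rule can be: the server adds each gradient to a running sum and forgets it. However, one \emph{Byzantine} client, free to send any vector, can move the average anywhere.

There are two families of defenses. Let $b$ be the Byzantine fraction and $\Sigma$ the covariance of the honest gradients. Distance-based and coordinate-wise rules \cite{krum,gm,yin,bucket} have, at best, squared error of order $b\tr\Sigma$. Spectral filters from robust statistics \cite{dkk16,dkk17,scv} reach the optimal order $b\|\Sigma\|$. This is smaller by a factor of up to $\min\{M,p\}$, and the gain carries over to FL \cite{zhu,allouah,gaucher}. Spectral filters can run in nearly linear time \cite{cdg,dhl}, but they return to the data many times, so the server holds $Mp$ numbers instead of $p$. Shortcuts taken to make such filters affordable have been attacked \cite{hidra}.

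Several works reduce this cost by random projection \cite{pdr,randeigen,shestakov}. Our starting point is the PDR framework of Zuo et al.\ \cite{pdr}, which asks for robustness at the cost of reading the gradients. PDR embeds them in dimension $k\gtrsim M$, computes weights there, and applies the weights to the original vectors. The weights are known only after the last client has reported, so all gradients must still be stored or sent twice. The closest work on memory is by Diakonikolas, Kane, Pensia and Pittas \cite{dkpp}. They estimate a mean robustly in one pass with nearly linear memory, provided that the stream, \emph{outliers included}, is i.i.d.\ and has length about $p^2$. For an adversarially corrupted data set they use polylogarithmically many passes. Byzantine clients are not i.i.d.: they can study the honest gradients, and they choose when to speak. We know of no earlier one-pass rule with nearly linear memory that, in this setting, improves on $b\tr\Sigma$ by more than a polylogarithmic factor.

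We give such a rule. The obstacle is that a harmful direction seems to be identifiable only by power iteration, which takes many passes. We replace it by a chain of online least-squares learners. The first predicts each arriving vector from itself, and each later one imitates the output of its predecessor. A regret bound shows that every direction of large variance survives the whole chain, whatever the order of arrival. Honest fluctuations, in contrast, shrink geometrically. A client whose output stays large is discarded on the spot. The server only needs the norms of these outputs, so random projections of dimension $\mathcal{O}(\log M)$ suffice. From the accepted vectors we build a subspace of dimension $\mathcal{O}(\log^3M)$ that nearly contains the honest mean.

The paper has three main results.
\begin{itemize}
\item \textbf{One-Pass Dimension-Free Aggregation:} SDR matches the time and memory of averaging, and the error of the best offline rule, up to factors polylogarithmic in $M$ and independent of $p$ (Theorem~\ref{thm:one}).
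\item \textbf{Optimal Error in Logarithmically Many Passes:} With $\mathcal{O}(\log M)$ passes and nearly linear memory, the error is optimal up to a constant (Theorem~\ref{thm:multi}).
\item \textbf{An Unconditional Lower Bound:} When $M=p$, no algorithm with polynomially subquadratic memory reaches the optimal error in fewer passes, up to a constant, and a nearly logarithmic loss in one pass is unavoidable (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients have precedents. Price and Xun \cite{pricexun} showed that Oja's rule finds a top eigenvector in an adversarially ordered stream when the spectral gap is polylogarithmic, with no outliers. Our regret inequality is the $H^\infty$ bound for least-mean-squares filtering \cite{hassibi}. That iterated regression sharpens a spectrum is familiar from self-distillation \cite{mobahi}. Finishing with a few samples inside a small subspace is an idea from list-decodable estimation \cite{dkklt}. Our lower bound shows that information about a hidden direction grows at most geometrically. Simchowitz, El Alaoui and Recht \cite{simchowitz} used this strategy for algorithms limited to matrix--vector queries; we allow arbitrary algorithms.

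\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The letters $C,c$ denote positive constants that may change from line to line. In upper bounds they depend only on the constant $b_{\max}$ below.

\section{Methodology}\label{sec:meth}

\subsection{Problem Setup}

\textbf{FL optimization problem:} An unknown set $\cH\subseteq\{1,\dots,M\}$ of clients is honest. Client $m\in\cH$ has a loss $F_m$ on $\R^p$, and the goal is to minimize $F=|\cH|^{-1}\sum_{m\in\cH}F_m$.

\textbf{Byzantine attacks:} At most $B\ge1$ clients lie outside $\cH$. We put $b=B/M$ and assume $b\le b_{\max}$ for a constant $b_{\max}<1/2$. In each round the adversary sees the honest vectors and the whole history. It then chooses the other vectors and the order of arrival. It does not see the random numbers that the server draws for the current round.

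\textbf{Streaming server:} A \emph{pass} presents the vectors $g_1,\dots,g_M$ one at a time. The server retains only what it writes to memory.

\textbf{Robust aggregator:} We use the spectral criterion \cite{allouah,gaucher}, in a randomized form.

\begin{definition}[$(b,\kappa)$-Spectrally Robust Aggregator]\label{def:agg}
An aggregator is given $M$, $B$ and $\sigma>0$. It is $(b,\kappa)$-spectrally robust with failure probability $\delta$ if the following holds. Whenever $|\cH|\ge M-B$ and
\begin{equation}\label{eq:cov}
\frac1{|\cH|}\sum_{m\in\cH}(g_m-\bar g)(g_m-\bar g)^\top\preceq\sigma^2I,
\qquad\text{where }\bar g=\frac1{|\cH|}\sum_{m\in\cH}g_m,
\end{equation}
its output $\hat g$ satisfies $\|\hat g-\bar g\|^2\le\kappa b\sigma^2$ with probability at least $1-\delta$.
\end{definition}

A constant $\kappa$ is the best possible even with unlimited resources. The guarantee in \cite{pdr} has the squared diameter of the honest vectors in place of $\sigma^2$, which can be $\min\{M,p\}$ times larger.

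\subsection{Algorithm}

We use two standard tools. The \emph{median point} of a list of vectors is the member that is the center of the smallest ball containing more than half of the list.

\begin{lemma}[\cite{dasgupta,hsu}]\label{lem:tools}
(a) If $P\in\R^{k\times p}$ has independent $\cN(0,1/k)$ entries and $y$ is fixed, then $\frac12\|y\|^2\le\|Py\|^2\le2\|y\|^2$ with probability at least $1-2e^{-k/16}$.

(b) If each of $k$ independent vectors is within distance $R$ of $v$ with probability at least $\frac12+\epsilon$, then their median point is within $3R$ of $v$ with probability at least $1-e^{-2\epsilon^2k}$.
\end{lemma}

With a sufficiently large integer constant $C_0$, set
\begin{equation}\label{eq:par}
\Gamma=M\sigma^2,\quad h=\lceil\log_2M\rceil+1,\quad q=2h,\quad k=C_0h,\quad A=2^{17},\quad\Lambda_*=2^{16}A^2h^5\Gamma.
\end{equation}

\textbf{The filter:} A filter has a level $\Lambda$ and an outlier budget $f$. Its task is to accept a substream with $\sum xx^\top\preceq\frac\Lambda2I$ from a stream with $\sum xx^\top\preceq\Lambda I$. Put
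\[
\eta=\frac{Aq}{\Lambda},\qquad N_j=(2^{-j}M+q)\Lambda,\qquad
\tau_j=\frac{N_j}{4f}\ \ (1\le j\le q),\qquad\tau_{q+1}=\frac{\Lambda}{16f}.
\]
The filter draws independent projections $P_0,\dots,P_{q+1}$ as in Lemma~\ref{lem:tools}(a). It has linear predictors $V^1,\dots,V^q\in\R^{p\times p}$, initially zero. When $x$ arrives, it sets $y^0=x$ and performs, for $j=1,\dots,q$,
\begin{equation}\label{eq:update}
V^j\leftarrow V^j+\frac{\eta}{1+\eta\|x\|^2}\,x\big(y^{j-1}-(V^j)^\top x\big)^\top,
\qquad\text{and then}\quad y^j=(V^j)^\top x.
\end{equation}
Test $j$ rejects $x$ if $\|P_jy^j\|^2>\tau_j$. The later predictors are then left untouched. If $x$ passes all $q$ tests, the filter forms $\bar y=\frac1h\sum_{j=h+1}^{q}y^j$. Test $q+1$ rejects $x$ if $\|P_{q+1}\bar y\|^2>\tau_{q+1}$, and otherwise $x$ is accepted. At the end the filter \emph{reports} $k+1$ vectors: the sum $\sum x$ and the columns of $\sum x(P_0\bar y)^\top$, both taken over the accepted $x$.

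The matrices $V^j$ are never formed. Multiplying \eqref{eq:update} by the projections gives a closed recursion for the $p\times k$ matrices $V^jP_i^\top$ and the vectors $P_iy^j$. Only these are stored.

\textbf{The aggregator:} SDR cuts the first $2B$ clients into \emph{warm-up blocks} of length $\lceil B/k\rceil$. It cuts the rest into \emph{doubling blocks} of lengths $2B,4B,8B,\dots$. The last block of each kind may be shorter. SDR maintains a subspace $U$, initially $\{0\}$, and treats a block of length $n$ as follows.

Each gradient is projected onto $U^\perp$. The result $x$ is dropped if $\|x\|^2>4\Gamma$. Otherwise it enters a chain of fresh filters with $f=\min\{B,n\}$ and levels $2^h\Lambda_*,2^{h-1}\Lambda_*,\dots,\Lambda_*$, each receiving what the previous one accepts. When the block ends, all reported vectors are added to $U$. So are $k$ gradients drawn independently and uniformly from the block.

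During the pass, SDR also computes $k$ independent \emph{anchors}. Each is the average of a uniformly random set of $\nu=\max\{1,\lfloor1/(4b)\rfloor\}$ gradients. The output is the median point of the projections of the anchors onto the final $U$. Appendix~\ref{app:algo} lists the steps.

\begin{remark}[Scope of SDR]
Honest clients may be heterogeneous, dependent and sorted in any way, since only \eqref{eq:cov} is used. If $\sigma$ is known only to lie in $[\sigma_0,\sigma_1]$, Lepski's method \cite{lepski} applies. Run one copy for each guess $s=2^i\sigma_0\le2\sigma_1$. Return the estimate of the smallest guess that lies within $2s\sqrt{\kappa b}$ of the estimate of every larger guess $s$. If all copies with $s\ge\sigma$ succeed, the error is at most $6\sigma\sqrt{\kappa b}$.
\end{remark}

\section{Theoretical Results}\label{sec:theo}

\subsection{Assumptions}

The next two assumptions are needed only for Theorem~\ref{thm:conv}.

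\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $F$ is $L$-Lipschitz, and $F^*=\inf F$ is finite.
\end{assumption}

\begin{assumption}[Heterogeneity Bounded in Each Direction]\label{ass:het}
At a model $w$, each honest client sends $g_m=\nabla F_m(w)$. For every $w$, these vectors satisfy \eqref{eq:cov}.
\end{assumption}

\subsection{Robustness and Convergence Analysis}

The central step is the guarantee of one filter.

\begin{lemma}\label{lem:filter}
Let $1\le f\le n\le M$. Suppose that a filter receives at most $n$ vectors, with $\sum_sx_sx_s^\top\preceq\Lambda I$. Suppose that all but at most $f$ of them, called honest, have the form $x_s=z+\xi_s$, where $\sum_s\xi_s\xi_s^\top\preceq\Gamma I$. If
\[
\Lambda\ge\max\{\Lambda_*,\ 2^{10}n\|z\|^2\},
\]
then the following hold with probability at least $1-2n(q+1)e^{-k/16}$.
\begin{enumerate}
\item[(i)] At most $f\Lambda_*/(16\Lambda)$ honest vectors are rejected.
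\item[(ii)] Let $X$ and $Y$ have rows $x_s^\top$ and $\bar y_s^\top$, for the accepted $s$. Then $\|X-Y\|^2\le\Lambda/A$ and $\|Y\|_F^2\le\Lambda/4$. In particular, $\|X\|^2\le\Lambda/2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\begin{theorem}[One Pass]\label{thm:one}
For all $M$, $p$ and $b\le b_{\max}$, SDR is $(b,C\log^6M)$-spectrally robust with failure probability $1/10$. It makes one pass, stores $\mathcal{O}(p\log^4M)$ numbers and performs $\mathcal{O}(Mp\log^4M)$ arithmetic operations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\begin{theorem}[Logarithmically Many Passes]\label{thm:multi}
For all $M$, $p$ and $b\le b_{\max}$, there is a $(b,C)$-spectrally robust aggregator with failure probability $1/10$ that makes $\mathcal{O}(\log M)$ passes, stores $\mathcal{O}(p\log^2M)$ numbers and performs $\mathcal{O}(Mp\log^3M)$ arithmetic operations.
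\end{theorem}
\begin{proof}See Appendix~\ref{app:multi}.\end{proof}

By Lemma~\ref{lem:tools}(b), the median point of $\mathcal{O}(\log(1/\delta))$ parallel copies lowers the failure probability in either theorem to $\delta$, and multiplies $\kappa$ by $9$.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:het}, let $w^{t+1}=w^t-\hat g^t/L$, where $\hat g^t$ is computed in one pass by SDR with fresh randomness and failure probability $\delta/T$. Put $\kappa=C\log^6M$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{2L(F(w^0)-F^*)}{T}+\kappa b\sigma^2.
\]
If $F$ is also $\mu$-strongly convex, then on the same event
\[
F(w^T)-F^*\le\Big(1-\frac\mu L\Big)^T\big(F(w^0)-F^*\big)+\frac{\kappa b\sigma^2}{2\mu}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\subsection{Complexity Analysis}

The time and memory in Theorem~\ref{thm:one} are within a factor $\log^4M$ of the sizes of the input and the output. It remains to ask whether the loss in $\kappa$, or the passes in Theorem~\ref{thm:multi}, can be avoided. We allow any algorithm that keeps a state of $S$ bits between consecutive clients. It may use unlimited computation and a free random seed. Its output is a function of the seed and the final state.

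\begin{theorem}[Lower Bound]\label{thm:lower}
For every $b_0\in(0,1/2)$ there is $c>0$ such that the following holds. Let $b\ge b_0$, $\kappa\ge2$ and $d=\min\{M,p\}$. Every $(b,\kappa)$-spectrally robust aggregator with failure probability $1/3$, $\ell$ passes and $S$ bits of memory satisfies
\[
\ell\,\kappa\log\kappa\ \ge\ c\,\log\frac{d^2}{S+d}.
\]
This remains true if the honest vectors are promised to have norm at most $\sigma\sqrt d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}[Consequences of Theorem~\ref{thm:lower}]
Take $M=p$ large, with $b$ and $\gamma\in(0,1)$ fixed.
\begin{itemize}
\item \textbf{Pass Complexity:} For any memory between $p\,\mathrm{polylog}(p)$ and $p^{2-\gamma}$ bits, the optimal error takes $\Theta(\log M)$ passes. Appendix~\ref{app:multi} shows that numbers of polylogarithmic length suffice for the upper bound on polynomially bounded inputs.
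\item \textbf{The Price of One Pass:} With $\ell=1$ and $S\le p^{2-\gamma}$, we must have $\kappa=\Omega(\gamma\log M/\log\log M)$. So the polylogarithmic factor in Theorem~\ref{thm:one} cannot be replaced by a constant.
\item \textbf{Project-Then-Reweight Schemes:} With $\ell$ and $\kappa$ bounded, $S=\Omega(M^2)$. A two-pass scheme in the style of PDR therefore cannot reach the optimal spectral error with sketches much shorter than $M$.
\end{itemize}
\end{remark}

\section{Conclusion}

Dimension-free Byzantine robustness does not require the server to keep the gradients. One pass and nearly linear memory give the optimal error up to a polylogarithmic factor, in any order of arrival. When $M=p$, removing that factor takes $\Theta(\log M)$ passes unless the memory is nearly quadratic.

The work has limitations. For one pass, a gap remains between $\log M/\log\log M$ and $\log^6M$. The lower bound is informative only when $p$ is well below $M^2$. SDR is analyzed in exact arithmetic. Its constants were chosen to make the proofs easy to check and are far from practical, and we report no experiments.

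\appendix

\section{Algorithm Workflow}\label{app:algo}

\textbf{Input:} $M$, $B$, $\sigma$ and the stream $g_1,\dots,g_M$. \quad\textbf{Output:} $\hat g$.
\begin{enumerate}
\item Set the parameters \eqref{eq:par}, put $U=\{0\}$, and start $k$ anchor sums at zero.
\item For each warm-up block and then each doubling block, of length $n$:
\begin{enumerate}
\item Start filters with $f=\min\{B,n\}$ at levels $2^h\Lambda_*,\dots,\Lambda_*$. Draw $k$ positions in the block.
\item When $g_m$ arrives, store it if its position was drawn. Each anchor that still lacks $\nu'$ of its $\nu$ members takes $g_m$ with probability $\nu'/(M-m+1)$. Project $g_m$ onto $U^\perp$, and pass the result down the chain if its squared norm is at most $4\Gamma$.
\item At the end of the block, add the stored gradients and the reported vectors to $U$. Free the filters.
\end{enumerate}
\item Project the anchors onto $U$ and return their median point.
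\end{enumerate}

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $\cS_j$ be the set of indices that reach test $j$. Thus $\cS_1$ contains all indices and $\cS_1\supseteq\dots\supseteq\cS_{q+1}$. Let $H$ be the set of honest indices. Let $V^j_s$ be the $j$th predictor after $x_s$ has been handled. For $s\in\cS_j$ put $e^j_s=y^{j-1}_s-y^j_s$. By \eqref{eq:update},
\begin{equation}\label{eq:implicit}
e^j_s=\frac{y^{j-1}_s-(V^j_{s-1})^\top x_s}{1+\eta\|x_s\|^2},
\qquad V^j_s=V^j_{s-1}+\eta\,x_s(e^j_s)^\top.
\end{equation}

\textbf{Step 1: the tests are accurate.} The set $\cS_j$ and the vectors examined by test $j$ are determined by the input and $P_1,\dots,P_{j-1}$. They are therefore independent of $P_j$. By Lemma~\ref{lem:tools}(a), with the stated probability, every vector that passes test $j$ has squared norm at most $2\tau_j$, and every vector that fails it has squared norm above $\tau_j/2$. The rest of the proof is deterministic.

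\textbf{Step 2: large directions survive.} Fix a unit vector $u$, a stage $j\le q$ and a comparator $w\in\R^p$. Put $v_s=V^j_su$. For $s\in\cS_j$ write
\[
e=\langle e^j_s,u\rangle,\qquad
a=\langle y^j_s,u\rangle-\langle x_s,w\rangle=\langle x_s,v_s-w\rangle.
\]
Since $v_{s-1}=v_s-\eta ex_s$, we have $\|v_{s-1}-w\|^2\ge\|v_s-w\|^2-2\eta ea$. Equivalently,
\begin{equation}\label{eq:lms}
\|v_s-w\|^2+\eta a^2+\eta e^2\le\|v_{s-1}-w\|^2+\eta(a+e)^2,
\end{equation}
where $a+e=\langle y^{j-1}_s,u\rangle-\langle x_s,w\rangle$.

First take $w=0$. Summing \eqref{eq:lms} over $s$ and over an orthonormal basis of vectors $u$ gives
\begin{equation}\label{eq:res}
\sum_{s\in\cS_j}\|e^j_s\|^2\le\sum_{s\in\cS_j}\|y^{j-1}_s\|^2.
\end{equation}

Next take $w=u$. Let $D_j(s)=\sum_{t\le s,\,t\in\cS_j}\langle y^j_t-x_t,u\rangle^2$ and $D_0=0$. The sets $\cS_j$ are nested and $v_0=0$, so summing \eqref{eq:lms} up to time $s$ gives
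\[
\|V^j_su-u\|^2+\eta D_j(s)\le1+\eta D_{j-1}(s).
\]
Adding these inequalities over the stages, we get for all $s$ and $j$
\begin{equation}\label{eq:survive}
D_j(s)\le\frac q\eta=\frac\Lambda A,\qquad\sum_{i=1}^q\|V^i_su-u\|^2\le q.
\end{equation}
The first bound and convexity give $\|X-Y\|^2\le\Lambda/A$. With $\bar V_s=\frac1h\sum_{j>h}V^j_s$, the second gives
\begin{equation}\label{eq:op}
\|V^j_s\|^2\le(1+\sqrt q)^2\le4q,\qquad\|\bar V_s\|^2\le(1+\sqrt2)^2\le6.
\end{equation}

\textbf{Step 3: honest fluctuations shrink.} The lower triangular part of a square matrix $K$ of order at most $M$ has norm at most $h\|K\|$ (cf.\ \cite{kp}). Indeed, it is the sum of the diagonal and of one matrix for each of $\lceil\log_2M\rceil$ dyadic scales. Each summand consists of submatrices of $K$ with disjoint rows and disjoint columns, so its norm is at most $\|K\|$.

Take $K_{st}=\langle\xi_s,x_t\rangle$ for $s\in H\cap\cS_j$ and $t\in\cS_j$, and $K_{st}=0$ otherwise. Then $\|K\|^2\le\Gamma\Lambda$. By \eqref{eq:implicit}, $(V^j_s)^\top\xi_s=\eta\sum_{t\le s,\,t\in\cS_j}K_{st}e^j_t$. Together with \eqref{eq:res}, this yields
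\begin{equation}\label{eq:contract}
\sum_{s\in H\cap\cS_j}\|(V^j_s)^\top\xi_s\|^2\le\theta\sum_{s\in\cS_j}\|y^{j-1}_s\|^2,
\qquad\theta=\eta^2h^2\Gamma\Lambda=\frac{2^{-13}}q\cdot\frac{\Lambda_*}\Lambda.
\end{equation}

\textbf{Step 4: the first $q$ tests.} We show by induction that
\begin{equation}\label{eq:ind}
\sum_{s\in\cS_{j+1}}\|y^j_s\|^2\le N_j\qquad(0\le j\le q).
\end{equation}
For $j=0$ this holds because each $\|x_s\|^2\le\Lambda$. Assume it for $j-1$. Then the left side of \eqref{eq:contract} is at most $\theta N_{j-1}\le2\theta N_j$. By \eqref{eq:op} and the hypothesis on $z$,
\[
\|(V^j_s)^\top z\|^2\le\frac{4q\Lambda}{2^{10}n}\le\frac{N_j}{256n}.
\]
For honest $s$ we have $y^j_s=(V^j_s)^\top z+(V^j_s)^\top\xi_s$. So the honest indices contribute at most $4\theta N_j+N_j/128\le N_j/2$ to \eqref{eq:ind}. The others contribute at most $2f\tau_j=N_j/2$. This proves \eqref{eq:ind}.

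An honest index rejected by test $j$ has $\|y^j_s\|^2>N_j/(8f)$. Since $f\le n$, it then has $\|(V^j_s)^\top\xi_s\|^2>N_j/(32f)$. There are at most $64\theta f$ such indices.

\textbf{Step 5: the last test.} For $j>h$ we have $N_{j-1}\le2q\Lambda$. By \eqref{eq:contract}, \eqref{eq:ind}, convexity and \eqref{eq:op},
\[
\sum_{s\in H\cap\cS_{q+1}}\|\bar V_s^\top\xi_s\|^2\le2q\theta\Lambda,
\qquad\|\bar V_s^\top z\|^2\le\frac\Lambda{128n}.
\]
Since $\bar y_s=\bar V_s^\top x_s$, the honest rows contribute at most $4q\theta\Lambda+\Lambda/64\le\Lambda/8$ to $\|Y\|_F^2$. The other rows contribute at most $2f\tau_{q+1}=\Lambda/8$. Hence $\|Y\|_F^2\le\Lambda/4$, and $\|X\|\le(\frac12+A^{-1/2})\sqrt\Lambda\le\sqrt{\Lambda/2}$. This proves (ii).

An honest index rejected by the last test has $\|\bar y_s\|^2>\Lambda/(32f)$, and so $\|\bar V_s^\top\xi_s\|^2>\Lambda/(128f)$. There are at most $256q\theta f$ such indices. In total, at most $320q\theta f\le f\Lambda_*/(16\Lambda)$ honest vectors are rejected. This proves (i). \qed

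\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Write $\rho=\dist(\bar g,U)$. It never increases, because $U$ only grows. We often use the following consequence of Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
\text{if }\sum_sv_sv_s^\top\preceq\lambda I,\text{ then any $t$ of the $v_s$ have a sum of norm at most }\sqrt{t\lambda}.
\end{equation}
In particular, each honest gradient is within $\sqrt\Gamma$ of $\bar g$. Every failure event below has probability at most $Ce^{-ck}$, given the earlier blocks and filters, and there are $\mathcal{O}(Mh^2)$ of them. For large $C_0$, none occurs with probability at least $9/10$.

\textbf{Step 1: one block.} Consider a block of length $n$, with $B'$ Byzantine clients, that starts with $\rho^2\le\Gamma$. Let $z$ and $\xi_m$ be the projections of $\bar g$ and $g_m-\bar g$ onto $U^\perp$. Then $\|z\|=\rho$, and no honest vector is dropped before the chain. The stream entering the chain satisfies $\sum xx^\top\preceq4M\Gamma I\preceq2^h\Lambda_*I$.

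Let $\Lambda$ be the smallest level with $\Lambda\ge2^{10}n\rho^2$. It exists, and
\[
\Lambda\le\max\{\Lambda_*,2^{11}n\rho^2\}.
\]
Lemma~\ref{lem:filter} applies to the levels from the top down to $\Lambda$, since part (ii) at one level supplies the hypothesis at the next. By part (i), these filters together reject at most $f/8$ honest vectors. Let $X,Y$ belong to level $\Lambda$. We draw two conclusions.

\emph{(a) After the block, the sum of its honest gradients is within
$\sqrt{B'\Lambda_*}+\sqrt{B\Gamma}+C\sqrt{Bn}\,\rho$ of $U$.}

Modulo the old $U$, this sum equals the sum of the honest vectors $x_s$. That differs from the sum reported at level $\Lambda$ by the accepted Byzantine vectors and the rejected honest ones. By \eqref{eq:cs}, these contribute at most $\sqrt{B'\Lambda}$ and $\sqrt{f\Gamma}+f\rho$ respectively. Since $B'\le f\le\min\{B,n\}$, the claim follows.

\emph{(b) If at least $n/4$ clients in the block are honest and $2^{10}n\rho^2\ge\Lambda_*$, then the block multiplies $\rho^2$ by at most $1-2^{-38}$.}

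Put $u=z/\rho$. At least $n/8$ rows of $X$ are honest, and $\Gamma\le2^{-40}n\rho^2$. Hence
\[
\|Xu\|\ge\rho\sqrt{n/8}-\sqrt\Gamma\ge\rho\sqrt n/4,
\qquad\text{so}\quad\|Xu\|^2\ge2^{-15}\Lambda.
\]
Since $\|(X-Y)u\|^2\le2^{-17}\Lambda$, the matrix $G=X^\top Y$ satisfies
\[
u^\top Gu\ge\tfrac12\|Xu\|^2\ge2^{-16}\Lambda,
\qquad\|G\|_F\le\|X\|\,\|Y\|_F\le\Lambda.
\]
The filter reports the columns of $GP_0^\top$. No test uses $P_0$, so it is independent of $G$. For a standard Gaussian vector $\zeta$, we have $|u^\top G\zeta|\ge2^{-17}\Lambda$ with probability at least $0.6$, and $\|G\zeta\|\le4\Lambda$ with probability at least $15/16$. So, except with probability $2^{-k}$, some reported column has a cosine with $z$ of absolute value at least $2^{-19}$. Adding it to $U$ proves (b).

\textbf{Step 2: the warm-up.} We claim that after the first $2B$ clients,
\begin{equation}\label{eq:warm}
\rho^2\le\min\{\Gamma,\ k\Lambda_*/B\}.
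\end{equation}
At least $B$ of these clients are honest. If $B\le k$, the blocks have length one and all $2B$ gradients are added to $U$. Then $\rho^2\le\Gamma\le k\Lambda_*/B$.

If $B>k$, the block length $n$ lies in $[B/k,2B/k]$. Call a block of full length \emph{rich} if at least a quarter of it is honest. The other blocks contain at most $B/2+n$ honest clients, so there are at least $B/(2n)-1\ge k/4-1$ rich blocks. Except with probability $(3/4)^k$, the first rich block adds an honest gradient to $U$, and then $\rho^2\le\Gamma$. By (b), each later rich block multiplies $\rho^2$ by at most $1-2^{-38}$, as long as $\rho^2\ge\Lambda_*/n$. A total decrease by the factor $n\Gamma/\Lambda_*\le M$ suffices. Since $k=C_0h$, this happens for large $C_0$, and \eqref{eq:warm} follows.

\textbf{Step 3: the doubling blocks.} Let $E_i$ be the distance from $U$ of the sum of all honest gradients seen so far, measured after the $i$th doubling block. By \eqref{eq:warm} and \eqref{eq:cs},
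\[
E_0\le2\sqrt{Bk\Lambda_*}+\sqrt{2B\Gamma}.
\]
Block $i\ge1$ has length $n\le2^iB$. It is preceded by $2^iB$ clients, at least half of them honest. By \eqref{eq:cs}, at its start
\[
2^{i-1}B\rho\le E_{i-1}+\sqrt{2^iB\Gamma},
\qquad\text{so}\quad\sqrt{Bn}\,\rho\le2^{1-i/2}E_{i-1}+2\sqrt{B\Gamma}.
\]
If the block has $B_i$ Byzantine clients, (a) gives
\[
E_i\le(1+C2^{-i/2})E_{i-1}+\sqrt{B_i\Lambda_*}+C\sqrt{B\Gamma}.
\]
The product of the factors $1+C2^{-i/2}$ is bounded. There are at most $h$ doubling blocks, so $\sum_i\sqrt{B_i}\le\sqrt{Bh}$. The final value of $E_i$ is therefore at most
\[
C\big(\sqrt{Bh\Lambda_*}+h\sqrt{B\Gamma}\big)\le Ch^3\sqrt{B\Gamma}.
\]
This value equals $|\cH|\dist(\bar g,U)$, and $|\cH|\ge M/2$. Hence
\begin{equation}\label{eq:dist}
\dist(\bar g,U)^2\le Ch^6b\sigma^2.
\end{equation}

\textbf{Step 4: the output.} There are $\mathcal{O}(h)$ blocks and each adds $\mathcal{O}(h^2)$ vectors, so $\dim U=\mathcal{O}(h^3)$. The anchors are independent of $U$. An anchor consists of honest clients with probability at least $1-\nu b\ge1-\max\{1/4,b_{\max}\}>1/2$. Given this, the projection onto $U$ of its difference from $\bar g$ has expected squared norm at most
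\[
\sigma^2\dim U/\nu\le8b\sigma^2\dim U.
\]
By Markov's inequality and Lemma~\ref{lem:tools}(b), $\hat g$ is within $C\sigma\sqrt{bh^3}$ of the projection of $\bar g$ onto $U$. With \eqref{eq:dist}, this proves the error bound.

\textbf{Step 5: resources.} A filter stores $\mathcal{O}(q^2)$ matrices of size $p\times k$, and $h+1$ filters are active at a time. This makes $\mathcal{O}(ph^4)$ numbers, and as many operations per client. The anchors and an orthonormal basis of $U$ take less space. Maintaining the basis and restarting the filters cost $\mathcal{O}(ph^6)=\mathcal{O}(Mph^4)$ operations in total. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We filter after every step of a single power iteration. Reweighting by scores is standard \cite{scv,dhl}, and storing the weights implicitly follows \cite{dkpp}. The next lemma shows that the iteration remains valid although its matrix keeps changing. It is related to Furuta's inequality \cite{furuta}, but has a direct proof.

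\begin{lemma}\label{lem:nested}
If $\Sigma_1\succeq\dots\succeq\Sigma_n\succeq0$, then $\|\Sigma_n\cdots\Sigma_1\|\ge\|\Sigma_n\|^n$.
\end{lemma}
\begin{proof}
Assume $\lambda=\|\Sigma_n\|>0$, and let $v_0$ be a unit top eigenvector of $\Sigma_n$. Put $A_i=\Sigma_{n-i}$ and $v_{i+1}=A_iv_i$. Define $c_{2i}=\|v_i\|^2$ and $c_{2i+1}=v_i^\top A_iv_i$. Cauchy--Schwarz gives $c_{2i+1}^2\le c_{2i}c_{2i+2}$. Applied to the form $A_i\preceq A_{i+1}$, it also gives
\[
c_{2i+2}^2=(v_i^\top A_iv_{i+1})^2\le c_{2i+1}c_{2i+3}.
\]
So the ratios $c_{t+1}/c_t$ are nondecreasing, and the first equals $\lambda$. Hence $\|\Sigma_1\cdots\Sigma_nv_0\|^2=c_{2n}\ge\lambda^{2n}$. Now transpose.
\end{proof}

For weights $\alpha\in[0,1]^M$, let $g_\alpha$ be the weighted mean, and let
\[
\Sigma(\alpha)=\sum_m\alpha_m(g_m-g_\alpha)(g_m-g_\alpha)^\top.
\]
Centering at any other point gives a larger matrix in the semidefinite order. So $\Sigma(\alpha)$ decreases when the weights do. As before, all uses of Lemma~\ref{lem:tools} succeed together with probability $9/10$ when $C_0$ is large.

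\textbf{Start.} The median point of $k$ random gradients is within $3\sqrt\Gamma$ of $\bar g$. Give weight $1$ to the gradients within $4\sqrt\Gamma$ of it, and weight $0$ to the rest. All honest weights are $1$, and $\|\Sigma(\alpha)\|\le16M\Gamma$.

\textbf{One step.} There will be $J=\mathcal{O}(h)$ steps, a number fixed in advance. A step receives a matrix $V$ with $\|V\|_F^2\le M$ and an independent projection $P$, and uses the sketches $v_m=PV^\top g_m$. The squared pairwise distances of the vectors $V^\top g_m$ are preserved within a factor $2$. So are all weighted variances, which are nonnegative combinations of them. In particular, $\sum_{m\in\cH}\|v_m-\bar v\|^2\le2M\Gamma$, where $\bar v$ is the honest mean of the sketches.

By Markov's inequality and Lemma~\ref{lem:tools}(b), the median point $v$ of $k$ random sketches has $\|v-\bar v\|^2\le C\Gamma$. The scores $s_m=\|v_m-v\|^2$ therefore satisfy $\sum_{m\in\cH}s_m\le Q$, where $Q=K_0M\Gamma$ for a constant $K_0\ge1$. Define
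\[
\Phi(t)=\sum_m\alpha_me^{-ts_m}s_m.
\]
This function is nonincreasing and at most $M/t$. In one pass, evaluate it at $t_i=2^i/(4JQ)$ for $i=0,1,\dots$, up to the first $t_i\ge M/Q$. Choose $t=t_i$ such that $\Phi(t)\le10Q$, and either $i=0$ or $\Phi(t/2)\ge9Q$. Replace each $\alpha_m$ by $\alpha_me^{-ts_m}$. With $K=20K_0$, the new weights satisfy
\begin{equation}\label{eq:trace}
\tr\big(V^\top\Sigma(\alpha)V\big)\le2\Phi(t)\le KM\Gamma.
\end{equation}

As the parameter grows from $0$ to $t$, weight is removed at total rate $\Phi$, and honest weight at rate at most $Q$. So the honest loss is at most $Qt$. If $i>0$, the Byzantine loss is at least $8Q\cdot t/2=4Qt$. If $i=0$, the honest loss is at most $1/(4J)$. Over all steps, the honest loss is at most $B/4+1/4\le B/2$.

\textbf{One epoch.} Suppose that $\|\Sigma(\alpha)\|\le\Lambda=2^aK\Gamma$ with $a>1$, and put $n=\lceil2h/a\rceil$. Let $V_0$ be the orthogonal projector onto the span of the differences $g_m-g_{m'}$, so that $\|V_0\|_F^2\le M$. For $j=1,\dots,n$, perform a step with $V_{j-1}$, call the resulting matrix $\Sigma_j$, and set
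\[
V_j=\Sigma_jV_{j-1}/\sqrt{K\Gamma\Lambda}.
\]
By \eqref{eq:trace} and $\|\Sigma_j\|\le\Lambda$, we again have $\|V_j\|_F^2\le M$. Since $\Sigma_1V_0=\Sigma_1$, Lemma~\ref{lem:nested} gives
\[
\|\Sigma_n\|\le M^{1/(2n)}\sqrt{K\Gamma\Lambda}\le2^{3a/4}K\Gamma.
\]
Start from $a=h+4$, and replace $a$ by $3a/4$ after each epoch until $a\le1$. The numbers $2h/a$ form a geometric sequence, so there are $J=\mathcal{O}(h)$ steps in all. At the end, $\|\Sigma(\alpha)\|\le2K\Gamma$.

\textbf{Error.} Output $g_\alpha$. Then
\[
\Big(\sum_{m\in\cH}\alpha_m\Big)(g_\alpha-\bar g)
=\sum_{m\notin\cH}\alpha_m(g_m-g_\alpha)-\sum_{m\in\cH}(1-\alpha_m)(g_m-\bar g).
\]
By Cauchy--Schwarz, the right side has norm at most $\sqrt{2KB\Gamma}+\sqrt{B\Gamma}$. The factor on the left is at least $M-3B/2\ge M/4$. Hence $\|g_\alpha-\bar g\|^2\le Cb\sigma^2$.

\textbf{Resources.} At the start of an epoch, draw its $n$ projections and carry all the matrices $V_jP^\top$ along. A projection influences nothing before its own step, which gives the required independence. In the computation $V_0$ can be replaced by $I$, since this only translates the sketches of the first step. The weights are not stored. They are recomputed from $g_m$, the initial median point, and the triples $(VP^\top,v,t)$ of the earlier steps. So a step takes $\mathcal{O}(1)$ passes, the memory is $\mathcal{O}(Jkp)$, and a pass costs $\mathcal{O}(MJkp)$ operations.

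\textbf{Precision.} Scale so that $\sigma=1$, and suppose that honest norms are at most a known $R\ge1$. Replace longer inputs by $0$. Round every stored number to $\mathcal{O}(h\log(MpR))$ bits. Define the weights by the stored numbers, and define $V_j$ exactly from those weights. A step amplifies rounding errors by at most $(MpR)^{\mathcal{O}(1)}$. Hence each computed sketch is within $\sqrt\Gamma$ of its exact value, each computed $\Phi(t_i)$ is within $Q/2$, and the output is within $1/M$. The errors in the sketches add $\mathcal{O}(M\Gamma)$ to the honest scores and to \eqref{eq:trace}. Only the constants change. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Given the history, the input of each round is independent of that round's randomness. By a union bound, with probability at least $1-\delta$ we have $\|\hat g^t-\nabla F(w^t)\|^2\le\kappa b\sigma^2$ for all $t<T$. By smoothness,
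\[
F(w^{t+1})-F(w^t)\le-\frac1L\langle\nabla F(w^t),\hat g^t\rangle+\frac1{2L}\|\hat g^t\|^2
\le-\frac1{2L}\|\nabla F(w^t)\|^2+\frac{\kappa b\sigma^2}{2L}.
\]
Summing over $t$ gives the first claim. For the second, insert $\|\nabla F\|^2\ge2\mu(F-F^*)$ and unroll the recursion. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants here depend only on $b_0$, and information is measured in nats. We use two known facts.
\begin{itemize}
\item A $d\times n$ standard Gaussian matrix has norm above $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$ \cite{ds}.
\item A random vector $v$ with law $\pi$ can be coupled with a standard Gaussian vector $v'$ so that $\E\|v-v'\|^2\le2\KL(\pi\,\|\,\cN(0,I))$ (Talagrand's inequality \cite{talagrand}).
\end{itemize}
Let $r=\lceil C_1\kappa\rceil$ for a large constant $C_1$. We may assume that $d$ is large and $r\le d$, since otherwise the claim holds for small $c$. Put $n=\lfloor d/r\rfloor$, so that $d/2\le rn\le d$.

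\textbf{Step 1: the instance.} Let $\omega$ be a standard normal variable, and choose $t_0$ with $\Pr(\omega>t_0)=b_0/4$. Put
\[
\beta=\E\min\{(\omega-t_0)_+,1\}>0,\qquad\phi(t)=\min\{(t-t_0)_+,1\}-\beta.
\]
Then $\phi$ is $1$-Lipschitz, $|\phi|\le1$, and $\E\phi(\omega)=0$. Draw independent standard Gaussians $u\in\R^d$, $\omega_j\in\R^n$ and $W_j\in\R^{d\times n}$, for $j=1,\dots,r$. Applying $\phi$ to each coordinate, set
\[
a_j=\frac{\phi(\omega_j)}{2\sqrt n},\qquad Z_j=ua_j^\top+W_j(I-a_ja_j^\top)^{1/2}.
\]
Note that $\|a_j\|\le1/2$. The pairs $(Z_j,\omega_j)$ are independent given $u$. Given $\omega_j$, the rows of $(u,Z_j)$ are independent centered Gaussians with covariance $\left(\begin{smallmatrix}1&a_j^\top\\a_j&I\end{smallmatrix}\right)$. Hence $Z_j$ is a standard Gaussian matrix independent of $\omega_j$, and the law of $u$ given $(Z_j,\omega_j)$ is
\begin{equation}\label{eq:post}
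Q_{Z_j,\omega_j}=\cN\big(Z_ja_j,\ (1-\|a_j\|^2)I\big).
\end{equation}

The stream lists the columns of $Z_1,\dots,Z_r$, padded with zeros to dimension $p$. Each column is repeated $\lfloor M/(rn)\rfloor$ or $\lceil M/(rn)\rceil$ times in a row, so that there are $M$ clients. Column $i$ of $Z_j$ is honest if $\omega_{j,i}\le t_0$.

With probability at least $0.9$, three things hold: at most $b_0rn/2$ columns are dishonest, $\|[W_1\cdots W_r]\|\le3\sqrt d$, and $\|u\|\le2\sqrt d$. Suppose that they do. Then at most $b_0M\le B$ clients are Byzantine. Each honest column equals $z=-\beta u/(2\sqrt n)$ plus the corresponding column of a single matrix of norm at most $3\sqrt d$. Each has weight at most $4/(rn)\le8/d$ in the honest average. So the honest second moment about $z$ is at most $72I$. Therefore \eqref{eq:cov} holds with $\sigma^2=72$, and $\|\bar g-z\|\le\sigma$. The honest norms are at most $4\sqrt d\le\sigma\sqrt d$.

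\textbf{Step 2: a correct algorithm learns $u$.} Let $\hat u$ consist of the first $d$ coordinates of $-2\sqrt n\,\hat g/\beta$. With probability at least $0.9\cdot\frac23>\frac12$,
\begin{equation}\label{eq:succ}
\|\hat u-u\|\le\frac{2\sqrt n}\beta(1+\sqrt\kappa)\sigma\le\frac{\sqrt d}{10},
\end{equation}
provided that $C_1$ is large. Fix a seed for which \eqref{eq:succ} has probability at least $1/2$.

Regard $Z_j$ as the input of player $j$. In each pass the players run the algorithm in turn, and each publishes the memory state at the end of its turn. This produces $\ell r$ messages $\pi_1,\pi_2,\dots$ of $S$ bits each. Put $\Pi_t=(\pi_1,\dots,\pi_t)$ and $I_t=I(u;\Pi_t)$.

Every ball of radius $\sqrt d/10$ has Gaussian measure at most $e^{-d}$. So \eqref{eq:succ} would have probability at most $e^{-d}$ if $u$ and $\Pi_{\ell r}$ were independent. By data processing,
\begin{equation}\label{eq:need}
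I_{\ell r}\ge d/2-\log2.
\end{equation}

\textbf{Step 3: what the current speaker has learned.} Let player $j$ send $\pi_t$. Abbreviate $Z=Z_j$, $\omega=\omega_j$, $a=a_j$ and $\Pi=\Pi_t$. We claim that
\begin{equation}\label{eq:speaker}
I(\omega;\Pi\mid Z)+I(u;\Pi\mid Z,\omega)=I(u;\Pi\mid Z)\le I_{t-1}.
\end{equation}
The equality is the chain rule, because $\omega$ and $\Pi$ are independent given $(u,Z)$. For the inequality, write
\[
I(u;\Pi\mid Z)=\sum_{i\le t}I(u;\pi_i\mid\Pi_{i-1},Z).
\]
The terms in which player $j$ speaks vanish, including $i=t$. Fixing a transcript restricts the inputs to a product set, so the inputs remain independent given $(u,\Pi_{i-1})$. If another player sends $\pi_i$, then $\pi_i$ is therefore independent of $Z$ given $(u,\Pi_{i-1})$, and
\[
I(u;\pi_i\mid\Pi_{i-1},Z)\le I(u,Z;\pi_i\mid\Pi_{i-1})=I(u;\pi_i\mid\Pi_{i-1}).
\]
Summing over $i<t$ proves \eqref{eq:speaker}.

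\textbf{Step 4: one message multiplies the information by $\mathcal{O}(r)$.} Apply Talagrand's inequality to the law of $Z$ given $\Pi$, obtaining $Z'$. Apply it also to the law of $\omega$ given $(Z,\Pi)$, obtaining $\omega'$. Take $Z'$ independent of $(\omega,\omega')$ given $(Z,\Pi)$. Then $Z'$ is standard Gaussian and independent of $\Pi$, and $\omega'$ is standard Gaussian and independent of $(Z,Z',\Pi)$. Moreover,
\[
\E\|Z-Z'\|_F^2\le2I(Z;\Pi)\le2tS,\qquad
\E\|\omega-\omega'\|^2\le2I(\omega;\Pi\mid Z)\le2I_{t-1}.
\]
Let $a'=\phi(\omega')/(2\sqrt n)$. It has independent centered coordinates, each of variance at most $1/(4n)$. Therefore
\[
\E\|a-a'\|^2\le\frac{I_{t-1}}{2n},\qquad\E\|(Z-Z')a'\|^2\le\frac{tS}{2n}.
\]
Also $\|a-a'\|\le1$ and $\E\big[\|Z\|^2\mathbf 1\{\|Z\|>3\sqrt d\}\big]\le C$. Writing $Za-Z'a'=Z(a-a')+(Z-Z')a'$, we obtain
\begin{equation}\label{eq:transport}
\E\|Za-Z'a'\|^2\le\frac{9d}nI_{t-1}+\frac{tS}n+C.
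\end{equation}

We now convert this into a bound on $I_t$. Let $P$ be the law of $u$ given $(Z,\omega,\Pi)$. In the notation of \eqref{eq:post}, let $Q=Q_{Z,\omega}$ and $Q'=Q_{Z',\omega'}$. Given $\Pi$, the average of $P$ is the conditional law of $u$, and the average of $Q'$ is $\cN(0,I)$. By joint convexity of relative entropy, $I_t\le\E\KL(P\|Q')$. The Donsker--Varadhan inequality gives
\[
\KL(P\|Q')=\KL(P\|Q)+\int\log\frac{dQ}{dQ'}\,dP
\le2\KL(P\|Q)+\log\int\frac{dQ}{dQ'}\,dQ.
\]
By \eqref{eq:speaker}, $\E\KL(P\|Q)=I(u;\Pi\mid Z,\omega)\le I_{t-1}$. For the last term, put $s=1-\|a\|^2$ and $s'=1-\|a'\|^2$. Both lie in $[3/4,1]$, and $|s-s'|\le\|a-a'\|$. A Gaussian integral gives
\begin{align*}
\log\int\frac{dQ}{dQ'}\,dQ
&=\frac{\|Za-Z'a'\|^2}{2s'-s}+\frac d2\log\Big(1+\frac{(s-s')^2}{s(2s'-s)}\Big)\\
&\le2\|Za-Z'a'\|^2+2d\|a-a'\|^2.
\end{align*}
Combining this with \eqref{eq:transport} and $d/n\le2r$, we conclude that
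\begin{equation}\label{eq:rec}
I_t\le Cr\Big(I_{t-1}+\frac{\ell rS}d+1\Big)\qquad(1\le t\le\ell r).
\end{equation}

\textbf{Step 5: conclusion.} Since $I_0=0$, \eqref{eq:rec} and \eqref{eq:need} give
\[
\frac d2-\log2\le2(Cr)^{\ell r}\,\ell r\,\frac{S+d}d.
\]
Taking logarithms yields $\log\frac{d^2}{S+d}\le C\ell r\log r\le C\ell\kappa\log\kappa$. \qed

\end{document}
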